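# A spanning-tree law for the regularization path of integer transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the changes of an optimal integer transport plan along its whole quadratic regularization path and identify the cycles on which they occur. Fix positive weights and integer margins, and replicate the population $q$ times. For almost every cost matrix, the number of changes along each simple cycle is linear in $q$, up to a polylogarithmic error. The slope is determined by the probability that the cycle is fundamental for a random spanning tree of the continuous support. The error need not be bounded, and rational data can violate the law. Under an explicit nonresonance condition, the length of the integer path converges. The limit equals the continuous length exactly when every support is a cactus. With equal weights, on an interval where an $n\times n$ continuous plan is positive, the ratio of these lengths lies between $n^{1/4}/7$ and $4n^{1/2}$, and both exponents are attained. For an entropic penalty with coefficient bounded away from zero, the leading-order law holds for all costs outside an algebraic hypersurface.

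## 1 Introduction

As quadratic regularization increases, a continuous transport plan follows a polygonal path, while an integer plan moves by finite jumps. The first jump is determined in [1]: when the linear optimum is unique and the population is replicated sufficiently often, one fixed cycle attains the threshold. What happens afterwards? How often does the integer plan change, along which cycles, and how much mass does it move? The uniform distance bound of [1] does not decide these questions, because a continuous velocity has many decompositions into cycles.

We show that, for almost every cost, integer optimization selects the decomposition that Kirchhoff used for electrical networks. Each cycle occurs at the rate it would have in isolation, multiplied by the probability that it is a fundamental cycle of a weighted random spanning tree. In particular, every cycle of the current support occurs with positive frequency, and jumps along overlapping cycles partly undo one another. For equal weights and full $n\times n$ support, this lengthens the path by a factor of order at least $n^{1/4}$ and at most $n^{1/2}$. In all results the replication factor tends to infinity with the dimensions fixed.

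Several ingredients are known. Proximity for separable convex problems is due to Hochbaum and Shanthikumar [2], and the continuous path is described by González-Sanz and Nutz [3]. The Voronoi cell of a flow lattice is a zonotope whose facets correspond to cycles [4–6]. Its volume decomposes over spanning trees [7–9], and our facet computation is a short extension of that decomposition. The error estimate adapts Schmidt's averaging argument for discrepancy [10]. Our contribution is the transition law obtained from these tools and the resulting theory of total movement.

Worst-case bounds on breakpoints of parametric flows are surveyed in [11]. Such bounds do not give the count for a fixed instance. The closest frequency result we know is that of Janson and Linusson [12], who use equidistribution to compute how often Hamilton's method produces the Alabama paradox; see also [13]. We follow their use of rational independence. Their allocations satisfy a single sum constraint, whereas two sets of margins allow exchanges along long cycles. We know of no earlier formula for the frequencies of these exchanges.

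Section 2 reduces the integer path to a line in a lattice tiling. Sections 3 and 4 compute the crossing rates and prove the transition law. Sections 5 and 6 study total movement, and Section 7 treats entropy. Appendix A proves the equidistribution estimates.

## 2 Transport grids and their transitions

We use the model of [1]. Let $\mu\in\mathbb Z_{++}^n$ and $\nu\in\mathbb Z_{++}^m$ have equal sums, with $n,m\ge2$. Let $P$ be the polytope of nonnegative matrices with these margins, and put $P_q=P\cap q^{-1}\mathbb Z^{n\times m}$. Write $E$ for the set of connections, regarded as the edges of $K_{n,m}$, and set $d=(n-1)(m-1)$ and $r=\min\{n,m\}$. For weights $b_e>0$, consider

$$F_t(x)=c\cdot x+t\|x\|^2,\qquad \langle x,y\rangle=\sum_e b_ex_ey_e. \tag{1}$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are unweighted. We use the parameter $s=1/(2t)$, writing $x(s)$ for the optimum over $P$ and $x^q(s)$ for an optimum over $P_q$.

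A *cycle* $g$ is a simple cycle of $K_{n,m}$ with alternating entries $\pm1$. Its length is $|g|$, and

$$A_g=c\cdot g,\qquad S_g=\|g\|^2.$$

For $H\subseteq E$, let $W_H$ be the space of matrices supported in $H$ with zero margins. Let $\Lambda_H$ be its lattice of integer points and $\Pi_H$ the orthogonal projection onto it. Every element of $W_H$ is a nonnegative combination of at most $nm$ cycles conforming to its signs.

Call $c$ *regular* if

$$c\cdot(g-\Pi_Hg)\ne0\quad\text{for every }H\subseteq E\text{ and every cycle }g\not\subseteq H. \tag{2}$$

This excludes finitely many hyperplanes. Taking $H=\emptyset$ gives $A_g\neq0$ for every cycle, so the linear optimum is unique. Let $\mathcal C$ be the set of cycles with $A_g>0$. It contains one orientation of each simple cycle.

**Lemma 1 (Proximity and transitions)** *Suppose that $A_g\ne0$ for every cycle. Let $\Psi_s(x)=\sum_e\phi_e(x_e)+2s\,c\cdot x$, where each $\phi_e$ is continuous and strictly convex on $[0,\infty)$. Its optima satisfy $\|x^q(s)-x(s)\|_\infty\le nm/q$. The grid optimum is unique except at finitely many $s>0$, and it changes at each of these values. On an interval where $x(\cdot)$ is Lipschitz, the number of such values in a subinterval of length $1/q$ is bounded uniformly in $q$.*

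*Proof.* Suppose that $x,y\in P$, that $g$ conforms to $y-x$, and that $|y_e-x_e|\ge1/q$ on $g$. Then $x+g/q$ and $y-g/q$ are feasible, and convexity gives

$$\Psi_s(x+g/q)+\Psi_s(y-g/q)\le\Psi_s(x)+\Psi_s(y).$$

For $x=x(s)$ and $y=x^q(s)$, this contradicts uniqueness of the continuous optimum. Hence all coefficients in a conforming decomposition of their difference are less than $1/q$, which proves the distance bound.

For two distinct grid optima $x,y$, the inequality shows that $x+g/q$ is also optimal. Since $A_g\ne0$, the concave piecewise-affine function $s\mapsto\min_{P_q}\Psi_s$ has a kink there. Each plan is optimal on an interval, so the number of kinks in a subinterval is at most the number of plans that are optimal somewhere in it. The distance bound controls this number. □

We call these values *transitions*. The *jump* at a transition is the integer matrix $q[x^q(s-)-x^q(s+)]$, read in the direction of increasing $t$. Jumps are bounded independently of $q$.

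Return to (1) with regular $c$, and put $\gamma_e=c_e/b_e$. The plan $x(s)$ is the projection of $-s\gamma$ onto $P$. It is piecewise affine and equals the linear optimum for $s\ge1/(2\tau)$, where $\tau\in(0,\infty]$ is the continuous threshold [3, Lemma 2.4]. No transition occurs in that range [1, Theorem 2]. Choose

$$0=s_0<s_1<\dots<s_\ell=1/(2\tau)$$

so that $x$ is affine between consecutive values. Its support $H_k$ is constant on $(s_{k-1},s_k)$. Optimality gives $x(s)+s\gamma\perp W_{H_k}$ there, and therefore

$$-x'(s)=v_k:=\Pi_{H_k}\gamma,\qquad \langle v_k,g\rangle=A_g\quad(g\subseteq H_k). \tag{3}$$

**Lemma 2 (Reduction to a flow lattice)** *For regular $c$, there is a constant $C_0$ with the following property. If $s_{k-1}+C_0/q\le s\le s_k-C_0/q$, then the scaled grid optima $qx^q(s)$ are exactly the points nearest to $qx(s)$ among the integer matrices supported in $H_k$ with margins $q\mu,q\nu$. These matrices form a coset of $\Lambda_{H_k}$.*

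*Proof.* Write $H=H_k$ and $G(s)=x(s)+s\gamma$. Consider the affine functions $x_e(s)$ for $e\in H$, and $\langle G(s),g\rangle$ for cycles $g\not\subseteq H$ whose negative entries lie in $H$. All are nonnegative on the segment, the latter by optimality. None vanishes identically, since the slope of $\langle G(s),g\rangle$ is the quantity in (2). Hence all are at least $\eta C_0/q$ in the stated range, where $\eta>0$ is fixed.

A scaled grid optimum $z$ minimizes $\|z+qs\gamma\|^2$, and $z-qx(s)$ is bounded by Lemma 1. Suppose $z_f>0$ for some $f\notin H$. A conforming decomposition of $z-qx(s)$ contains a cycle $g$ with $g_f=1$. Its negative entries lie in $H$, and $z-g\ge0$. Moreover,

$$\|z+qs\gamma\|^2-\|z-g+qs\gamma\|^2=2q\langle G(s),g\rangle+2\langle z-qx(s),g\rangle-S_g.$$

This is positive for large $C_0$, a contradiction. Thus $z$ belongs to the stated coset. Since $G(s)\perp W_H$, the objective on that coset is the squared distance to $qx(s)$ plus a constant. Every nearest point is at most as far from $qx(s)$ as $z$ is, so it is nonnegative for large $C_0$. □

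## 3 Facets and spanning trees

Fix $H\subseteq E$ containing a cycle. Choose a maximal forest $T$ of $H$ with probability proportional to $\prod_{e\in T}b_e^{-1}$. Thus $T$ is a weighted random spanning tree in each component. For $g\subseteq H$, define

$$p_H(g)=\mathbb P(\text{exactly one edge of }g\text{ lies outside }T)>0. \tag{4}$$

This is the probability that $g$ is a fundamental cycle of $T$. For any $H$, set $p_H(g)=0$ when $g\not\subseteq H$.

Let $V\subset W_H$ be the Voronoi cell of $\Lambda_H$, and let $w_e$ be the projection onto $W_H$ of the coordinate vector of $e$. By [6, Proposition 2.1 and Theorem 2.3], $V=\sum_{e\in H}[-\frac12,\frac12]w_e$, and its facets are indexed by the cycles of $H$. Since $\langle w_e,g\rangle=b_eg_e$, the facet with outer normal $g$ is

$$B_g=\{y\in V:\langle y,g\rangle=S_g/2\}=\frac g2+\sum_{e\in H\setminus g}\left[-\tfrac12,\tfrac12\right]w_e. \tag{5}$$

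At a relative interior point of $B_g$, the nearest lattice points are exactly $0$ and $g$.

**Lemma 3 (Facet volumes)** *For $g\subseteq H$, $e\in g$, and $u\in W_H$,*

$$\frac{\operatorname{vol}(B_g+[0,1]u)}{\operatorname{vol}V}=\frac{p_H(g)}{S_g}|\langle u,g\rangle|,\qquad \mathbb P(g\setminus T=\{e\})=\frac{b_e\,p_H(g)}{S_g}. \tag{6}$$

*Moreover, Kirchhoff's identity holds:*

$$u=\sum_{g\in\mathcal C}\frac{p_H(g)}{S_g}\langle u,g\rangle\,g. \tag{7}$$

*Proof.* A zonotope is tiled by translates of the parallelepipeds spanned by the bases among its generators, one for each basis [14]. Take $I\subseteq H$ with $|I|=\dim W_H$. If $H\setminus I$ contains a cycle, that cycle is orthogonal to every $w_f$ with $f\in I$, so these vectors are dependent. Otherwise $H\setminus I$ is a maximal forest. Its fundamental cycles form a basis of $\Lambda_H$, whose pairing matrix with $(w_f)_{f\in I}$ is $\operatorname{diag}(b_f)$. Consequently,

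$$|\det(w_f:f\in I)|=\frac{\prod_{f\in I}b_f}{\operatorname{vol}V}.$$

These volumes sum to $\operatorname{vol}V$. Each therefore equals $\mathbb P(T=H\setminus I)\operatorname{vol}V$.

The zonotope $B_g+[0,1]w_e$ uses exactly those bases with $I\cap g=\{e\}$. Its normalized volume is thus $\mathbb P(g\setminus T=\{e\})$. On the other hand, the volume formula for a prism shows that the first ratio in (6) equals $\beta_g|\langle u,g\rangle|$, where

$$\beta_g=\frac{\operatorname{area}B_g}{\|g\|\operatorname{vol}V}.$$

Hence $\mathbb P(g\setminus T=\{e\})=\beta_gb_e$. Summation over $e\in g$ gives $\beta_g=p_H(g)/S_g$ and proves (6).

Finally, the divergence theorem gives $u\operatorname{vol}V=\int_{\partial V}y\,\langle u,\mathbf n(y)\rangle\,dy$, where $\mathbf n$ is the outer unit normal. The centroid of $B_g$ is $g/2$. Pairing opposite facets yields (7). □

To convert volumes into counts, let $\Lambda$ be a lattice in a Euclidean space $W$ of dimension $D\ge1$. Let $B$ be a zonotope of dimension $D-1$, and let $u$ be a unit vector not parallel to $B$. Write $Z(y,L)$ for the number of pairs $(\sigma,\zeta)\in[0,L]\times\Lambda$ with $y+\sigma u\in\zeta+B$. Define $Z^\circ(y,L)$ using the relative interior of $B$. Put

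$$\rho=\frac{\operatorname{vol}(B+[0,1]u)}{\det\Lambda},\qquad \varepsilon(u)=\sup_{w\in W}\operatorname{dist}(w,\mathbb Ru+\Lambda),$$

$$\Delta(u,L)=\sup_{y\in W}\max\{|Z(y,L)-\rho L|,\ |Z^\circ(y,L)-\rho L|\}.$$

**Lemma 4 (Crossing counts)** *There is a constant $C$, depending only on $B$ and $\Lambda$, such that $\limsup_{L\to\infty}\Delta(u,L)/L\le C\varepsilon(u)$. For almost every $u$, one has $\Delta(u,L)=O((\log L)^{D+3})$.*

The proof is in Appendix A. Uniformity in $y$ is needed because the starting point of the line in Lemma 2 depends on $q$.

## 4 The transition law

Fix an interval $J\subseteq(0,\infty)$ of values of $s$. The choice $J=(0,\infty)$ gives the whole path. Let $N_q$ count the transitions in $J$. Let $N_q(g)$ count those with jump $g\in\mathcal C$, and let $N_q^*$ count all the others. Write $\delta_k$ for the length of $J\cap[s_{k-1},s_k]$, and set

$$\varepsilon_k=\sup_{w\in W_{H_k}}\operatorname{dist}(w,\mathbb Rv_k+\Lambda_{H_k}).$$

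A regular cost is *nonresonant* if every $\varepsilon_k$ vanishes. By Kronecker's theorem, this means that the entries of $v_k$ on the edges of $H_k$ outside a maximal forest are linearly independent over $\mathbb Q$. Each map $c\mapsto\Pi_H\gamma$ is a linear surjection onto $W_H$, so almost every cost is nonresonant.

**Theorem 5 (Spanning-tree law)** *Fix the margins and weights, and let $c$ be regular. For $g\in\mathcal C$, define*

$$\kappa_g=\frac{A_g}{S_g}\sum_{k=1}^{\ell}\delta_k\,p_{H_k}(g),\qquad \mathcal E_q=N_q^*+\sum_{g\in\mathcal C}|N_q(g)-q\kappa_g|. \tag{8}$$

*There is a constant $C_b$, depending only on the weight matrix, such that*

$$\limsup_{q\to\infty}\frac{\mathcal E_q}{q}\le C_b\sum_k\delta_k\|v_k\|\,\varepsilon_k. \tag{9}$$

*In particular, every nonresonant cost satisfies $N_q(g)/q\to\kappa_g$ and $N_q^*=o(q)$. For almost every $c$,*

$$\mathcal E_q=O\big((\log q)^{d+3}\big), \tag{10}$$

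*with a constant depending on the data.*

*Proof.* Remove the parameters within $C_0/q$ of $s_0,\dots,s_\ell$. By Lemma 1, this removes $O(1)$ transitions. On the remainder of segment $k$, Lemma 2 applies. There are no transitions if $H_k$ is a forest.

Otherwise, as $t$ increases, $qx(s)$ travels a distance $L_k=q\delta_k\|v_k\|+O(1)$ in direction $v_k$ through a translate of the Voronoi tiling of $\Lambda_{H_k}$. By (3) and regularity, this direction is parallel to no facet. At a transition, the line leaves a cell $z+V$ through a facet $z+B_g$ with $\langle v_k,g\rangle=A_g>0$. Conversely, each crossing of the relative interior of such a facet is a transition from $z$ to $z+g$.

Let $Z_g$ and $Z_g^\circ$ be the crossing counts for $B_g$ on this segment. We have identified $Z_g^\circ$ transitions with jump $g$, and at most $\sum_g(Z_g-Z_g^\circ)$ transitions remain. By (3) and (6), the main term in Lemma 4 is

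$$\rho L_k=q\delta_k\frac{p_{H_k}(g)A_g}{S_g}+O(1).$$

The first part of that lemma, summed over cycles and segments, gives (9).

There are finitely many pairs $(H,g)$. For each, the exceptional directions in Lemma 4 form a null cone in $W_H$, whose preimage under $c\mapsto\Pi_H\gamma$ is null. Outside these sets, the second part of the lemma gives (10). □

If the support contains only the cycle $g$, its rate is $A_g/S_g$. The rest of the network enters solely through $p_H(g)$. For nonresonant costs, the total count satisfies

$$\frac{N_q}{q}\longrightarrow K:=\sum_k\delta_k\,\mathbb E\sum_{g\text{ fundamental for }T_k}\frac{|A_g|}{S_g}, \tag{11}$$

where $T_k$ is the random forest of $H_k$ and each cycle is counted once. Thus $K$ can be estimated from the continuous path by sampling trees, without solving an integer problem.

**Example 1 (Resonance and unbounded error)** Take the data of [1, Example 2]:

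$$\mu=(2,2),\quad \nu=(1,1,2),\quad b=\begin{pmatrix}3&1&1\\1&3&1\end{pmatrix},\quad c=\begin{pmatrix}0&0&0\\2&1&0\end{pmatrix}.$$

This cost is regular. Let $y$ be the second row of the plan, and let $g_{jk}$ move one unit of that row from column $j$ to column $k$. For $0\le s\le12/5$,

$$y(s)=\left(\tfrac34-\tfrac{5s}{16},\ \tfrac14-\tfrac s{16},\ 1+\tfrac{3s}8\right).$$

On $(12/5,3)$, the only cycle in the support is $g_{32}$. The cycles $g_{31},g_{32},g_{21}$ have $(A,S,p_E)$ equal to $(2,6,\frac34)$, $(1,6,\frac34)$ and $(1,8,\frac12)$. Their whole-path constants in (8) are $3/5$, $2/5$ and $3/20$.

The Voronoi tiling is hexagonal. At each vertex three plans tie, and the jump from the cheapest to the most expensive is $g_{31}$. Since $y_3$ falls from $2$ to $1$ as $t$ increases, the jumps $g_{31}$ and $g_{32}$ together occur $q+O(1)$ times.

In the coordinates $(y_1,y_2)$ modulo $\mathbb Z^2$, the facet of $g_{21}$ is the arc $3/8\le y_2\le5/8$ of the circle $y_1=y_2$. The scaled path meets this circle at the points

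$$q/4+\alpha(h-q/2),\qquad \alpha=\frac{y_2'}{y_1'-y_2'}=\frac14,$$

for $3q/5+O(1)$ consecutive integers $h\le q/2$. For even $q$, every fourth point lies in the open arc. For odd $q$, none does. Hence

$$N_q=\begin{cases}23q/20+O(1),&q\text{ even},\\ q+O(1),&q\text{ odd}.\end{cases} \tag{12}$$

Regularity alone therefore does not give a limit.

For nearby nonresonant costs, $\alpha$ is irrational. When $4\mid q$, the count $N_q(g_{21})$ equals, up to $O(1)$, the number of integers $0\le l\le\omega q$ with $-l\alpha$ in the arc, for a fixed $\omega>0$. By Kesten's theorem [15], this count has bounded discrepancy only if the arc length belongs to $\mathbb Z+\alpha\mathbb Z$. The length is $1/4$, so (10) cannot be improved to $O(1)$.

## 5 Total movement

Define the lengths of the two paths over $J$ by

$$M_q=\frac1q\sum_{\text{transitions in }J}\|\text{jump}\|_1,\qquad M_R=\sum_k\delta_k\|v_k\|_1.$$

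Call a graph a *cactus* if no edge lies on two different simple cycles. Connectedness is not required.

**Theorem 6 (Excess movement)** *For nonresonant $c$, the lengths $M_q$ converge to $M=\sum_{g\in\mathcal C}|g|\kappa_g$, and*

$$K\le M_R\le M\le2rK. \tag{13}$$

*The equality $M=M_R$ holds if and only if every $H_k$ with $\delta_k>0$ is a cactus.*

*Proof.* Convergence follows from Theorem 5 because jumps are bounded. The last inequality follows from $|g|\le2r$.

Fix a segment with support $H$ and velocity $v$. Since $A_g\le\sum_{e\in g}b_e|v_e|$ for $g\subseteq H$, formula (6) gives

$$\sum_{g\in\mathcal C}\frac{p_H(g)A_g}{S_g}\le\sum_{e\in H}|v_e|\sum_{g\in\mathcal C,\ e\in g\subseteq H}\mathbb P(g\setminus T=\{e\})=\sum_{e\in H}|v_e|\,\mathbb P(e\notin T).$$

Thus $K\le M_R$. By (7), $v=\sum_{g\in\mathcal C}p_H(g)A_gS_g^{-1}g$, with a positive coefficient for every cycle of $\mathcal C$ in $H$. The triangle inequality gives $M_R\le M$. Equality on the segment holds exactly when no two of these cycles have opposite signs on a common edge.

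This condition holds in a cactus. Any other graph contains three internally disjoint paths between two nodes. Write their signed incidence vectors as $h_1,h_2,h_3$. Their costs are distinct, so we may assume $c\cdot h_1<c\cdot h_2<c\cdot h_3$. Then $h_2-h_1$ and $h_3-h_2$ belong to $\mathcal C$ and have opposite signs on the second path. □

Hence $M\le 2rM_R$, although the paths themselves converge uniformly at rate $1/q$. Unequal weights can produce a ratio of order $r$.

**Example 2 (A linear ratio)** For $n=m\ge3$, take a Hamiltonian cycle and a chord that cuts off a four-cycle $h$. This graph consists of three paths of lengths $1$, $3$ and $2n-3$. Give each path rational weights with sum one, and give all other connections a large integer weight $\beta$. Take the margins of an integral positive multiple of the matrix $(b_e^{-1})$. That multiple is $x(0)$, so the support is full for small $s$.

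For $c_e=b_eh_e$, the velocity is $h$. The three cycles have $S_g=2$ and $|A_g|=2,1,1$, and their probabilities tend to $2/3$ as $\beta\to\infty$. Their contribution to the movement rate tends to $(4n+6)/3$, whereas $\|h\|_1=4$. For large $\beta$, nearby nonresonant costs therefore have $M/M_R>n/3$ on an initial interval.

## 6 Equal weights and full support

With equal weights and full support, the rates have a closed form, and a polynomial excess is unavoidable. Full support occurs for all small $s$ whenever $x(0)>0$, for instance when both margin vectors are constant.

**Theorem 7 (Two movement exponents)** *Let $b_e=1$ for all $e$, and let $c$ be nonresonant. Suppose that $J$ has length $\delta>0$ and that $x(s)>0$ on $J$. Every $g\in\mathcal C$ of length $2k$ has*

$$\kappa_g=\delta A_g\frac{k(n+m-k)}{(nm)^k}. \tag{14}$$

*Moreover,*

$$\tfrac17r^{1/4}\le\frac M{M_R}\le4r^{1/2}. \tag{15}$$

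*Proof.* For $e\in g$, the trees with $g\setminus T=\{e\}$ correspond to the spanning trees of $K_{n,m}$ with $g$ contracted. By the matrix-tree theorem, their number is

$$\det\begin{pmatrix}mI_{n-k}&-\mathbf 1\mathbf 1^T\\-\mathbf 1\mathbf 1^T&nI_{m-k}\end{pmatrix}=m^{n-k-1}n^{m-k-1}k(n+m-k).$$

Divide by $m^{n-1}n^{m-1}$ and use (6). This proves (14).

Put $a_k=\prod_{l=0}^{k-1}(1-l/n)(1-l/m)$. There are $(nm)^ka_k/(2k)$ cycles of length $2k$ in $\mathcal C$, and

$$nm(a_k-a_{k+1})=k(n+m-k)a_k,\qquad nm\,a_2=d.$$

Let $\lambda\in\{2,\dots,r\}$ have $\mathbb P(\lambda\ge k)=a_k/a_2$. Write $v=\Pi_Ec$, which has zero margins. Independently of $\lambda$, choose uniform sequences of distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$. With $i_{k+1}=i_1$, set

$$X_k=\sum_{l=1}^k(v_{i_lj_l}-v_{i_{l+1}j_l}).$$

This is the cost of a uniform cycle of length $2k$. Formula (14) becomes

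$$M=\delta d\,\mathbb E|X_\lambda|,\qquad M_R=\delta\|v\|_1. \tag{16}$$

For the upper bound, use $\mathbb E|X_k|\le2k\|v\|_1/(nm)$ and $a_k\le e^{-(k-1)^2/(2r)}$. They give

$$\frac M{M_R}\le2a_2\mathbb E\lambda\le2+2\sum_{k\ge2}a_k\le2+\sqrt{2\pi r}\le4\sqrt r.$$

For the lower bound, interchange $j_l$ and $j_{l+1}$ with probability $1/2$, independently for each odd $l<k$. This preserves the law of $X_k$. An interchange subtracts

$$Y_l=f_l(i_l)-2f_l(i_{l+1})+f_l(i_{l+2}),\qquad f_l(i)=v_{ij_l}-v_{ij_{l+1}}.$$

Because the margins of $v$ vanish,

$$\mathbb E[Y_l\mid i_{l+1}=i,\ j_l=j]=\frac m{m-1}\left(-2-\frac2{n-1}\right)v_{ij}=-\frac{2nm}dv_{ij}.$$

Hence $\mathbb E|Y_l|\ge2\|v\|_1/d$.

Given the original sequences, the new cost is a constant plus $\frac12\sum_l\epsilon_lY_l$, with independent uniform signs. Adding a constant to a symmetric variable cannot reduce its mean absolute value. Khintchine's inequality states that $\mathbb E_\epsilon|\sum_l\epsilon_lY_l|\ge(\frac12\sum_lY_l^2)^{1/2}$ [16]. There are $\lfloor k/2\rfloor\ge k/3$ terms, so Cauchy–Schwarz gives

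$$\mathbb E|X_k|\ge\frac{\sum_l\mathbb E|Y_l|}{2\sqrt{2\lfloor k/2\rfloor}}\ge\sqrt{\frac k6}\,\frac{\|v\|_1}d.$$

Thus $M/M_R\ge\mathbb E\sqrt{\lambda/6}$. Take $k_0=\lfloor\sqrt{r/2}\rfloor+1$. Since $\sqrt{r/2}\le2+r/16$,

$$\mathbb P(\lambda\ge k_0)\ge1-\frac2r\sum_{l=2}^{k_0-1}l=1-\frac{k_0(k_0-1)-2}r\ge\frac7{16}.$$

It follows that $M/M_R\ge\frac7{16}(r/72)^{1/4}>r^{1/4}/7$. □

Both exponents occur with $n=m$ and unit margins. In that case $\mathbb P(\lambda>u\sqrt n)\to e^{-u^2}$ for $u\ge0$. The tail bound on $a_k$ then gives

$$\mathbb E\lambda^\alpha\sim\Gamma(1+\alpha/2)\,n^{\alpha/2}\qquad(\alpha>0). \tag{17}$$

**Example 3 (Gaussian costs)** Let the costs be independent standard normal variables, and let $J$ be the interval of full support. Then $M/M_R=f(c)/\|\Pi_Ec\|_1$, where $f(c)=\sum_gp_E(g)|c\cdot g|$ and the sum takes one orientation of each cycle. By (16),

$$\mathbb Ef(c)=d\sqrt{2/\pi}\;\mathbb E\sqrt{2\lambda},\qquad \mathbb E\|\Pi_Ec\|_1=n(n-1)\sqrt{2/\pi}.$$

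Cauchy–Schwarz and (7) give

$$f(c)^2\le\Big(\sum_gp_E(g)|g|\Big)\Big(\sum_g\frac{p_E(g)A_g^2}{|g|}\Big)=2d\,\mathbb E\lambda\,\|\Pi_Ec\|^2.$$

Thus the seminorm $f$ is $O(n^{5/4})$-Lipschitz, while $\|\Pi_Ec\|_1$ is $n$-Lipschitz. By the Gaussian Poincaré inequality, both are concentrated around their means. Hence

$$n^{-1/4}M/M_R\longrightarrow\sqrt2\,\Gamma(5/4)\quad\text{in probability}. \tag{18}$$

**Example 4 (A nearly diagonal cost)** Let $c_{ii}=0$ and $c_{ij}=1$ for $i\ne j$, extending [1, Example 1] to $n$ groups. The continuous path is $x(s)=(1-s)\mathbf 1\mathbf 1^T/n+sI$ for $0\le s\le1$, and its length is $2(n-1)$.

Let $Y$ count the diagonal connections in a uniform cycle of length $2k$. Then $Y-Y(Y-1)\le|X_k|\le Y$, and

$$\mathbb EY=\frac{2k}n,\qquad \mathbb E\,Y(Y-1)=\frac{2k(2k-3)}{n(n-1)}.$$

By (17), $d\,\mathbb E|X_\lambda|\sim\sqrt\pi\,n^{3/2}$.

Now let nonresonant costs tend to $c$ with $n$ fixed. The interval of full support tends to $(0,1)$, and $s_\ell\to1$ by the cycle formula for $\tau$ in [1, Theorem 2]. The other segments have vanishing total length and bounded rates. For sufficiently small perturbations, the whole path therefore satisfies

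$$M/M_R\sim\tfrac12\sqrt{\pi n}. \tag{19}$$

## 7 Entropic regularization

Resonance in Example 1 is possible because the quadratic path is straight on each segment. A curved path removes the arithmetic condition. In this section the objective is

$$c\cdot x+t\sum_ex_e\log x_e,\qquad 0\log0=0,$$

again with $s=1/(2t)$. The continuous optimum $x(s)$ is strictly positive. Define $S_g(s)$ and $p_s(g)$ as before, with $H=E$ and weights $b_e(s)=1/(2x_e(s))$. A spanning tree then has probability proportional to $\prod_{e\in T}x_e(s)$.

**Theorem 8 (Entropic transition law)** *For fixed margins, there is a nonzero polynomial $R$ in the costs with the following property. If $R(c)\ne0$ and $J\subset(0,\infty)$ is a bounded interval, then $N_q^*=o(q)$ and*

$$\frac{N_q(g)}q\longrightarrow A_g\int_J\frac{p_s(g)}{S_g(s)}\,ds\qquad(g\in\mathcal C). \tag{20}$$

*Proof.* By the implicit function theorem, $x(s)$ is a real-analytic function of $sc\in\mathbb R^E$. Its Taylor coefficients at $s=0$ are therefore polynomials in $c$.

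We first find a cost whose path affinely spans $P$. Choose a complete flag of faces $P=P^0\supset\dots\supset P^d$, with $P^h=P^{h-1}\cap\{x_{e_h}=0\}$. Put $c_{e_i}=\eta^{2i}$ and set the other costs to zero. At $s=\eta^{-2h-1}$, the coefficient $sc_{e_i}$ tends to infinity for $i\le h$ and to zero for $i>h$ as $\eta\downarrow0$. Comparing objective values shows that $x(s)$ tends to the minimizer of $\sum_ex_e\log x_e$ on $P^h$. This point lies in the relative interior of $P^h$. The $d+1$ limits are affinely independent, so the path spans for small $\eta$.

For this cost, some $d$ Taylor coefficients of positive order form a basis of $W_E$. Let $R$ be their determinant, as a polynomial in $c$, multiplied by $\prod_gA_g$. Assume $R(c)\ne0$ and put $v(s)=-x'(s)$. Each nonzero linear functional of $v(s)$ is then a nonzero analytic function. Applying this to the countably many integral functionals on $\Lambda_E$ shows that $\mathbb Rv(s)+\Lambda_E$ is dense for all but countably many $s$. Differentiating the optimality equations also gives

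$$\sum_eb_e(s)v_e(s)w_e=c\cdot w\qquad(w\in W_E).$$

Fix $s>0$ with this density property, and use the inner product with weights $b(s)$. For $L\ge1$, count transitions at the parameters $s-\sigma/q>0$, $0\le\sigma\le L$. Let $\mathcal E_q(s,L)$ be the error in (8) for this window, with $q\kappa_g$ replaced by $LA_gp_s(g)/S_g(s)$. We claim that

$$\limsup_{q\to\infty}\mathcal E_q(s,L)=o(L)\qquad(L\to\infty). \tag{21}$$

Let $z_q$ be a scaled grid optimum at $s$. Pass to a subsequence attaining the upper limit on which $qx(s)-z_q\to y$. By Lemma 1, all scaled optima in the window have the form $z_q+\zeta$, with $\zeta$ in a fixed finite subset of $\Lambda_E$. Enlarge this subset to contain every nearest lattice point to a point of $y+[0,L]v(s)$. All the resulting plans are feasible for large $q$. Taylor expansion shows that $q^2\Psi_{s-\sigma/q}((z_q+\zeta)/q)$ equals, up to a term independent of $\zeta$,

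$$\|\zeta-y-\sigma v(s)\|^2+o(1),$$

where the remainder does not depend on $\sigma$.

Suppose that $y+\sigma v(s)$ crosses the relative interior of a translate of $B_g$, with $g\in\mathcal C$ and $0<\sigma<L$. Exactly two limiting objectives are minimal there, and their difference has nonzero slope. For large $q$, there is thus exactly one nearby transition, with jump $g$. There is no transition away from the facets. Lemma 1 bounds the number near each remaining crossing and near the two endpoints. Lemmas 3 and 4, with $\varepsilon=0$, now give (21).

Finally, average over windows. Each count over $J$ equals $q/L$ times the integral of its window count over $s\in J$, up to $O(L)$. Lemma 1 also gives $\mathcal E_q(s,L)=O(L)$ uniformly on $J$. By the reverse Fatou inequality, the total error divided by $q$ has upper limit at most

$$\int_JL^{-1}\limsup_{q\to\infty}\mathcal E_q(s,L)\,ds.$$

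This tends to zero as $L\to\infty$, by (21) and dominated convergence. □

A nonzero polynomial vanishes on a proportion $O(1/U)$ of the matrices with entries in $\{1,\dots,U\}$. Thus, for fixed margins, the exact limit (20) holds for almost all integer cost matrices as well.

## A Equidistribution of facet crossings

We prove the two assertions of Lemma 4.

### A.1 The bound for every direction

Let $Y=B+[0,1]u$. For a bounded Borel set $A$, put

$$I_A(y)=\int_0^L\sum_{\zeta\in\Lambda}1_A(y+\sigma u-\zeta)\,d\sigma.$$

Its mean over $y\in W/\Lambda$ is $L\operatorname{vol}A/\det\Lambda$. Each crossing accounts for one unit of time in a translate of $Y$. Hence $Z=I_Y+O(1)$ and $Z^\circ=I_{\operatorname{int}Y}+O(1)$, uniformly in $y$.

Fix $\eta>\varepsilon(u)$. By compactness of $W/\Lambda$, there is $L_0$ such that every $y'-y$ lies within distance $\eta$ of $[-L_0,L_0]u+\Lambda$. Let $Y^+$ be the closed $\eta$-neighborhood of $Y$, and let $Y^-$ consist of the points at distance greater than $\eta$ from its complement. For all $y,y'$,

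$$I_{Y^-}(y')-O(L_0)\le I_{\operatorname{int}Y}(y)\le I_Y(y)\le I_{Y^+}(y')+O(L_0).$$

The set $Y$ is convex, with diameter bounded independently of $u$. Thus $\operatorname{vol}(Y^+\setminus Y^-)\le C\eta$ for $\eta$ in a bounded range, and $\varepsilon(u)$ is at most the covering radius of $\Lambda$. Average over $y'$, let $L\to\infty$, and then let $\eta\downarrow\varepsilon(u)$. □

### A.2 The bound for almost every direction

The error is bounded when $D=1$, so assume $D\ge2$. Tile $B$ by finitely many parallelepipeds [14]. Both counts for $B$ lie between the sum of the open counts and the sum of the closed counts of the tiles. We may therefore assume that $B$ is a parallelepiped, with edge vectors $w_1,\dots,w_{D-1}$ and unit normal $\mathbf n$.

For $j\ge1$, dilate $B$ about its center by $1\pm2^{-j}$ to obtain $B_j^\pm$. Rescale a fixed smooth probability density to a density $\psi_j$ supported in the ball of radius $4^{-j}$. Convolve $\psi_j$ with surface measure on $B_j^\pm$, and let $f_j^\pm$ be the $\Lambda$-periodization. These functions do not depend on $u$.

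Put $a=|\langle u,\mathbf n\rangle|$. The integral of one convolution along a whole line in direction $u$, multiplied by $a$, is the probability that a random shift of the line meets $B_j^\pm$. The shift has norm at most $4^{-j}$. For $j\ge j_0(u)$, the probability for $B_j^+$ is one whenever the line meets $B$. The probability for $B_j^-$ is zero unless the line meets the relative interior of $B$. Only boundedly many translates lie near the ends of the segment, so

$$a\int_0^Lf_j^-(y+\sigma u)\,d\sigma-C\le Z^\circ(y,L)\le Z(y,L)\le a\int_0^Lf_j^+(y+\sigma u)\,d\sigma+C.$$

The mean of $af_j^\pm$ is $\rho(1\pm2^{-j})^{D-1}$. Expand $f_j^\pm$ over the dual lattice $\Lambda^*$. The Fourier transform of a parallelepiped factors over its edges, and that of $\psi_j$ decays rapidly. For $L\le2^j$, we obtain $\Delta(u,L)\le C+CU_j(u)$, where

$$U_j(u)=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{\min\{2^j,|\langle\xi,u\rangle|^{-1}\}}{(1+4^{-j}\|\xi\|)^{D+1}\prod_{i=1}^{D-1}(1+|\langle\xi,w_i\rangle|)}.$$

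The mean of the numerator over the unit sphere is at most $C\|\xi\|^{-1}\log(2+2^j\|\xi\|)$. Complete the $w_i$ to a basis. Each unit cube in the coordinates $\langle\xi,w_i\rangle$ contains boundedly many dual lattice points, so

$$\sum_{\|\xi\|<2^{h+1}}\ \prod_{i=1}^{D-1}(1+|\langle\xi,w_i\rangle|)^{-1}\le C2^h(1+h)^{D-1}\qquad(h\ge0).$$

Summing over dyadic shells gives

$$\int U_j(u)\,du\le C\sum_{h\ge0}\frac{(j+h)(1+h)^{D-1}}{1+2^{h-2j}}\le Cj^{D+1}.$$

Therefore $\sum_jj^{-D-3}U_j(u)<\infty$ for almost every $u$. Taking $j=\lceil\log_2L\rceil$ proves the assertion. □
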